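# Sequential Lagrange multipliers with a common divergent part in convex vector optimization problems with set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract** When no constraint qualification holds, approximate weak Pareto optimal solutions of a finite-dimensional convex vector optimization problem with set-valued maps are characterized by sequences of Lagrange multipliers, which may diverge. We ask whether the divergent part has to depend on the objective. We show that, once the constraints and the domain of the objective are fixed, there is one sequence $\{\nu_l\}$ such that every approximate solution, for every objective, has multipliers $\mu+\nu_l$ with $\mu$ constant. For objectives defined on the whole space, we then study how fast a common divergent part must grow when bounded corrections are allowed. For semialgebraic constraints the least growth exponent is rational, and over a bounded set it is given exactly by a two-point error bound. If semialgebraic constraints satisfy the closed cone qualification modulo the affine hull of the feasible set, this exponent is the same as when objectives are treated one at a time. This covers linear matrix inequalities and convex polynomial inequalities over polyhedra. Examples show that neither hypothesis can be dropped.

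**Keywords** Convex vector optimization with set-valued maps · Sequential Lagrange multipliers · Closed cone constraint qualification · Facial reduction · Error bounds

**Mathematics Subject Classification** 90C25 · 90C29 · 90C46

## 1 Introduction

A convex program may have an optimal solution and no Lagrange multiplier. Sequential optimality conditions repair this by replacing the multiplier with a sequence along which the multiplier rule holds in the limit; see, e.g., [4,6,16].

Sisarat, Wangkeeree and Tanaka [14] obtained such conditions for approximate weak Pareto optimal solutions of problems with set-valued maps. For objectives with full domain, they also reduced the sequence to one vector under a closed cone constraint qualification (CCCQ). In their general theorem, a new sequence must be found whenever the objective, the tolerance or the solution changes. Yet (CCCQ) concerns the constraints alone. Moreover, the multipliers in [14, Example 2] are $(0,l)$ plus a convergent term, and we shall see that $(0,l)$ serves every finite convex objective over those constraints. This suggests the question of the present paper.

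*Can the divergent part of the multipliers be chosen before the objective is known, and what does this choice cost?*

The closest earlier work concerns facial reduction, which restores multipliers by passing to a smaller problem [3,7]. Its reducing directions have been used to construct nearly feasible or nearly optimal points of a given conic program [8,9]. Lu, Su and Tan [10, Proposition 3.6] separate bounded and escaping components of dual sequences for a given strongly convex objective under a linear-image constraint. Nguyen [11] computes escape rates near an unattained infimum. The universal reducers of Dudík, Schapire and Telgarsky [5] are points at infinity that serve all translates of one convex function, and Lemma 3 below is a close relative of that idea. We are not aware of an earlier multiplier rule with one divergent sequence for all objectives, or of results on the growth of such a sequence.

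We first prove that a common sequence exists under the standing assumptions of [14]. It depends on the objective only through its domain, and this dependence is unavoidable. For objectives with full domain, we then compare the size of the multipliers with the error they leave. For semialgebraic constraints we characterize the exponents that a common sequence can achieve. Under a condition weaker than (CCCQ), these are exactly the exponents achievable for all objectives separately. Without that condition the loss can be an arbitrary power, and without semialgebraicity it can exceed any prescribed function.

Section 2 fixes the setting. Section 3 constructs the common sequence, Sect. 4 studies its growth, and Sect. 5 concludes.

## 2 Preliminaries

For a set $E$, we write $\delta_E$ and $\sigma_E$ for its indicator and support functions, and $E^+:=\{v:\langle v,x\rangle\ge0\ \forall x\in E\}$. The conjugate and the $\epsilon$-subdifferential of $f$ are $f^*$ and $\partial_\epsilon f$, and $N_C^\epsilon:=\partial_\epsilon\delta_C$.

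For proper lower semicontinuous (lsc) convex functions whose domains meet,
$$\operatorname{epi}(f_1+f_2)^*=\operatorname{cl}(\operatorname{epi}f_1^*+\operatorname{epi}f_2^*),\tag{1}$$
and the closure is superfluous if one of them is finite everywhere. For a proper lsc convex $f$ and $\bar x\in\operatorname{dom}f$,
$$\operatorname{epi}f^*=\{(u,\langle u,\bar x\rangle+\epsilon-f(\bar x)):\epsilon\ge0,\ u\in\partial_\epsilon f(\bar x)\}.\tag{2}$$
Both facts are recalled in [14, Sect. 2].

Let $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and $G:\mathbb R^n\rightrightarrows\mathbb R^m$. We consider
$$\min\nolimits_K F(x)\quad\text{subject to}\quad x\in A:=\{x\in C:G(x)\cap-S\ne\emptyset\}.\tag{P}$$
Here $C$ is closed and convex, $S$ and $K$ are closed convex cones, and $K$ is pointed with nonempty interior. The marginal functions are $\varphi_{\mu\circ G}(x):=\inf\{\langle\mu,z\rangle:z\in G(x)\}$, and similarly $\varphi_{\lambda\circ F}$. We keep the assumptions of [14] throughout:

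- The sets $\operatorname{gph}F+\{0\}\times K$ and $\operatorname{gph}G+\{0\}\times S$ are convex.
- The functions $\varphi_{\lambda\circ F}$ and $\varphi_{\mu\circ G}$ are proper and lsc for all $\lambda\in K^+$ and $\mu\in S^+$.
- Either every nonempty value of $G$ has a least element with respect to $S$, or all values of $G$ are compact.

Taking $\lambda=0$ shows that $D:=\operatorname{dom}F$ is closed and convex. We assume that $\Omega:=A\cap D\neq\emptyset$.

For $\theta\in K$, a point $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in A$ is a *$\theta$-weak Pareto optimal solution* if $(F(\Omega)-\bar y+\theta)\cap-\operatorname{int}K=\emptyset$. By scalarization [13], [14, Theorem 1], this holds if and only if $\varphi_{\lambda\circ F}\ge\langle\lambda,\bar y-\theta\rangle$ on $\Omega$ for some $\lambda\in K^+\setminus\{0\}$.

By [14, Theorem 2], it is also equivalent to the existence of $\lambda\in K^+\setminus\{0\}$, $\mu_l\in S^+$ and $\epsilon_l,\eta_l,\zeta_l\ge0$, together with vectors $u_l,v_l,w_l$, such that
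$$u_l\in\partial_{\epsilon_l}\varphi_{\lambda\circ F}(\bar x),\quad v_l\in\partial_{\eta_l}\varphi_{\mu_l\circ G}(\bar x),\quad w_l\in N_C^{\zeta_l}(\bar x),\quad u_l+v_l+w_l\to0,\tag{3}$$
$$\epsilon_l+\eta_l+\zeta_l-\varphi_{\mu_l\circ G}(\bar x)\to\varphi_{\lambda\circ F}(\bar x)-\langle\lambda,\bar y-\theta\rangle.\tag{4}$$

Fix $G,S,C,D$ and put
$$\Gamma:=\{(x,z):x\in C\cap D,\ z\in G(x)+S\}.$$
Each set $G(x)+S$ is closed and convex. Hence $z\in G(x)+S$ if and only if $\varphi_{\mu\circ G}(x)\le\langle\mu,z\rangle$ for all $\mu\in S^+$, and so $\Gamma$ is closed and convex. Define the closed convex cone
$$P:=\{(\mu,v,\beta):\langle v,x\rangle-\langle\mu,z\rangle\le\beta\ \ \forall(x,z)\in\Gamma\}$$
and its sections $P(\mu):=\{\xi\in\mathbb R^{n+1}:(\mu,\xi)\in P\}$. Then $P(\mu)=\operatorname{epi}(\varphi_{\mu\circ G}+\delta_{C\cap D})^*$ for $\mu\in S^+$, and $P(\mu)=\emptyset$ otherwise.

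An *objective pair* $(f,c)$ consists of a proper lsc convex function $f$ with $\operatorname{dom}f=D$ and a real number $c$ with $f\ge c$ on $\Omega$. Its *residual* at $\mu\in\mathbb R^m$ is
$$e_{f,c}(\mu):=\operatorname{dist}\big((0,-c),\ \operatorname{epi}f^*+P(\mu)\big).$$
We call $\{\mu_l\}$ a *multiplier sequence* of $(f,c)$ if $e_{f,c}(\mu_l)\to0$. This forces $\mu_l\in S^+$ for large $l$.

**Lemma 1** *Let $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in A$, and let $(f,c)=(\varphi_{\lambda\circ F},\langle\lambda,\bar y-\theta\rangle)$ be an objective pair. A sequence $\{\mu_l\}\subset S^+$ can be completed to a solution of (3)–(4) if and only if it is a multiplier sequence of $(f,c)$.*

*Proof* By (1), the sets $\operatorname{epi}f^*+P(\mu)$ and $\operatorname{epi}f^*+\operatorname{epi}(\varphi_{\mu\circ G})^*+\operatorname{epi}\delta_C^*$ both have closure $\operatorname{epi}(f+\varphi_{\mu\circ G}+\delta_C)^*$. By (2), the second set consists of the points
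$$\big(u+v+w,\ \langle u+v+w,\bar x\rangle+\epsilon+\eta+\zeta-f(\bar x)-\varphi_{\mu\circ G}(\bar x)\big),$$
where $u,v,w$ are approximate subgradients as in (3). Such points, formed with $\mu=\mu_l$, converge to $(0,-c)$ exactly when (3)–(4) hold. □

We also need facial reduction [3] in the following form. Let $\Gamma_0:=\Gamma$. Given $\Gamma_k$, let $R_k$ be its projection onto $\mathbb R^m$, choose $d_{k+1}\in\operatorname{ri}(R_k^+)$, and put
$$\Gamma_{k+1}:=\{(x,z)\in\Gamma_k:\langle d_{k+1},z\rangle=0\}.$$
Each $\Gamma_k$ is closed and convex, and its section at $z=0$ is $\Omega$.

**Lemma 2**

(i) *Every element of $R_k^+$ vanishes on $R_{k+1}$.*

(ii) *For every objective pair $(f,c)$ there is $\mu\in\mathbb R^m$ with $f(x)+\langle\mu,z\rangle\ge c$ on $\Gamma_m$.*

*Proof* (i) For $z\in R_{k+1}$, the linear function $\langle\cdot,z\rangle$ is nonnegative on $R_k^+$ and vanishes at a relative interior point. It therefore vanishes on $R_k^+$.

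(ii) At each step either $\dim R_{k+1}<\dim R_k$ or $R_{k+1}=R_k$. In the second case the chain is stationary by (i). Thus $R_{m+1}=R_m$, so every element of $R_m^+$ vanishes on $R_m$. By separation, $0\in\operatorname{ri}R_m$.

The convex function $h(z):=\inf\{f(x):(x,z)\in\Gamma_m\}$ has domain $R_m$, and $h(0)\ge c$. Hence it is proper and has a subgradient $-\mu$ at $0$ [12, Theorems 7.2 and 23.4]. This $\mu$ is as required. □

## 3 Sequential Lagrange multiplier conditions with a common divergent part

The *rank* of a sequence in $\mathbb R^m$ is the least dimension of a subspace from which its distance is bounded. It counts the directions in which the sequence diverges. Let $P_k$ and $P_k(\mu)$ be defined like $P$ and $P(\mu)$, with $\Gamma_k$ in place of $\Gamma$.

The next lemma moves every point of $P_k$ into $P$ by one sequence of translations. Its use of a fixed perturbation direction recalls the limiting Lagrangians of [2].

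**Lemma 3** *For each $k$ there are $\xi^0\in\mathbb R^{n+1}$ and a sequence $\{\nu_l^k\}_l\subset S^+$ of rank at most $k$ such that*
$$(\mu,\xi)\in P_k,\quad\|(\mu,\xi)\|\le l\quad\Longrightarrow\quad\xi+\xi^0/l\in P(\mu+\nu_l^k).$$

*Proof* Put $\hat d_j:=(d_j,0,0)\in P_{j-1}$. Apply (1) to the indicator functions of $\Gamma_{j-1}$ and of $\{(x,z):\langle d_j,z\rangle=0\}$. Since $(0,0,1)\in P_{j-1}$, we obtain
$$P_j=\operatorname{cl}(P_{j-1}+\mathbb R\hat d_j).$$
In particular, all the cones $P_j$ span the same subspace $Y$. By [12, Theorem 6.3 and Corollary 6.6.2],
$$\operatorname{ri}P_j=\bigcup_{t\in\mathbb R}\big(\operatorname{ri}P_{j-1}-t\hat d_j\big).$$
The sets in this union are open in $Y$, and they increase with $t$ because $\hat d_j\in P_{j-1}$. Thus any compact subset of $\operatorname{ri}P_j$ is moved into $\operatorname{ri}P_{j-1}$ by adding a suitable multiple of $\hat d_j$.

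Fix $(\mu^0,\xi^0)\in\operatorname{ri}P\subseteq\operatorname{ri}P_k$. The set
$$B_l:=\{y\in P_k:\|y\|\le l\}+(\mu^0,\xi^0)/l$$
is a compact subset of $\operatorname{ri}P_k$. Applying the preceding observation for $j=k,\dots,1$, we find $n_l\in\operatorname{span}\{d_1,\dots,d_k\}$ with $B_l+(n_l,0,0)\subset P$.

Then $\nu_l^k:=n_l+\mu^0/l$ has rank at most $k$ and satisfies the implication. Taking $(\mu,\xi)=0$ shows that $\nu_l^k\in S^+$. □

**Theorem 1** *Let $0\le k\le m$, and let $\{\nu^k_l\}$ be the sequence of Lemma 3, which depends only on $k,G,S,C,D$. For every objective pair $(f,c)$ the following are equivalent:*

(i) *$(f,c)$ has a multiplier sequence of rank at most $k$;*

(ii) *there is $\mu\in\mathbb R^m$ with $f(x)+\langle\mu,z\rangle\ge c$ on $\Gamma_k$;*

(iii) *there is $\mu\in\mathbb R^m$ such that $\{\mu+\nu_l^k\}$ is a multiplier sequence of $(f,c)$.*

*For $k=m$, these statements hold for every objective pair.*

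*Proof* (i)⇒(ii). Let $\{\mu_l\}$ be a multiplier sequence. There are $(a_l,b_l)\to(0,-c)$ with $\langle a_l,x\rangle-f(x)-\langle\mu_l,z\rangle\le b_l$ on $\Gamma$. Consequently,
$$\liminf_{l\to\infty}\big(f(x)+\langle\mu_l,z\rangle\big)\ge c\tag{5}$$
at each $(x,z)\in\Gamma$. We prove the following claim by induction on $i$: if a sequence of rank at most $i$ satisfies (5) on some $\Gamma_j$, then the inequality in (ii) holds on $\Gamma_{j+i}$ for some $\mu$.

If the sequence has a cluster point, that point serves as $\mu$. This covers $i=0$.

Otherwise, let $V$ be a subspace of dimension at most $i$ at bounded distance from the sequence. Along a subsequence, $\mu_l/\|\mu_l\|$ converges to a unit vector $d\in V$. Dividing by $\|\mu_l\|$ in (5) gives $d\in R_j^+$, so $d$ vanishes on $R_{j+1}$ by Lemma 2(i). Hence $\mu_l-\langle\mu_l,d\rangle d$ satisfies (5) on $\Gamma_{j+1}$. This sequence has rank at most $i-1$, so the induction hypothesis proves the claim.

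(ii)⇒(iii). Put $\psi(x):=\inf\{\langle\mu,z\rangle:(x,z)\in\Gamma_k\}$. This function is convex, $\Omega\subseteq\operatorname{dom}\psi\subseteq D$, and $\psi\ge c-f$ on $D$. Thus $\psi$ is proper, and $\operatorname{epi}\psi^*=P_k(\mu)$.

Let $x_0\in\operatorname{ri}\operatorname{dom}\psi$, $x\in D$ and $x_t:=(1-t)x_0+tx$. As $t\uparrow1$, we have $\psi(x_t)\to(\operatorname{cl}\psi)(x)$ by [12, Theorem 7.5], and $\limsup f(x_t)\le f(x)$ by convexity. Hence $f+\operatorname{cl}\psi\ge c$, and (1) gives
$$(0,-c)\in\operatorname{cl}\big(\operatorname{epi}f^*+P_k(\mu)\big).\tag{6}$$
For each fixed $\xi\in P_k(\mu)$, Lemma 3 yields
$$\limsup_{l\to\infty}e_{f,c}(\mu+\nu_l^k)\le\operatorname{dist}\big((0,-c),\operatorname{epi}f^*+\xi\big).$$
By (6), the infimum of the right-hand side over $\xi$ is zero.

The implication (iii)⇒(i) is clear, and the last assertion follows from Lemma 2(ii). □

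Thus choosing the sequence in advance requires no additional directions of divergence: $\{\nu_l^k\}$ serves every objective that can be served with any $k$ directions.

**Corollary 1** *Given $G,S,C,D$, there is a sequence $\{\nu_l\}\subset S^+$ with the following property. Let $p$, $K$, $F$ and $\theta\in K$ be arbitrary, subject to the standing assumptions and $\operatorname{dom}F=D$. A point $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in A$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there are $\lambda\in K^+\setminus\{0\}$ and $\mu\in\mathbb R^m$ such that*
$$\mu_l=\mu+\nu_l$$
*lies in $S^+$ for large $l$ and can be completed to a solution of (3)–(4).*

*Proof* Take $\nu_l:=\nu_l^m$. Necessity follows from scalarization, Theorem 1 and Lemma 1. Sufficiency is part of [14, Theorem 2]. □

The first example identifies a common sequence for the constraints of [14, Examples 1 and 2]. It also shows why $D$ must be fixed.

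**Example 1** Let $C:=[-1,1]$ and $S:=\mathbb R^2_+$, and let $G(x)$ be the closed unit disc centered at $(x,1)$. Then $A=[-1,0]$ and $\varphi_{\mu\circ G}(x)=\mu_1x+\mu_2-\|\mu\|$.

Let $D=\mathbb R$. For any objective pair, the Slater condition for the inequality $x\le0$ gives $a\ge0$ with $f(x)+ax\ge c$ on $C$. With $\mu_l:=(a,0)+(0,l)$ we get $f+\varphi_{\mu_l\circ G}\ge c-a^2/(2l)$ on $C$. So $\nu_l=(0,l)$ is a common sequence.

Next, $(x,(x,0))\in\Gamma$ for all $x\in C\cap D$. For the pair $(-x,0)$ with $D=\mathbb R$, inequality (5) at $x=-1$ forces $\limsup\mu_{l,1}\le1$. For the pair $(-\sqrt x,0)$ with $D=\mathbb R_+$, inequality (5) at small $x>0$ forces $\mu_{l,1}\to\infty$. These two pairs have no common divergent part. □

**Remark 1** The finite dimension of the constraint space is essential. Let $\{a_i\}$ be dense in the unit circle, and let $a$ be a unit vector different from all $a_i$. On $C=D=\mathbb R^2$, take $S:=\ell^2_+$ and $G(x):=\{(2^{-i}(\langle a_i,x\rangle-1))_i\}$. Then $A$ is the unit disc.

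Let $\{\mu_l\}$ and $\{\mu'_l\}$ be multiplier sequences of $(-\langle a,\cdot\rangle,-1)$ and $(0,0)$. Put $t_{l,i}:=2^{-i}\mu_{l,i}$ and $t'_{l,i}:=2^{-i}\mu'_{l,i}$. Then
$$\sum_it_{l,i}a_i\to a,\qquad\limsup_l\sum_it_{l,i}\le1,\qquad\sum_it'_{l,i}\to0.$$
If $\|\mu_l-\mu_l'\|\le B$, then $|t_{l,i}-t'_{l,i}|\le2^{-i}B$, so a subsequence of $\{t_l\}$ converges in $\ell^1$. Its limit gives $a=\sum t_ia_i$ with $t_i\ge0$ and $\sum t_i\le1$. This is impossible, since $\langle a_i,a\rangle<1$ for all $i$.

## 4 Growth of the common part and a relative closed cone qualification

In this section $D=\mathbb R^n$, as in [14, Sect. 4]. For $\alpha\ge0$, a multiplier sequence of $(f,c)$ has *order $\alpha$* if
$$e_{f,c}(\mu_l)=O(1/l)\qquad\text{and}\qquad\|\mu_l\|=O(l^\alpha).$$
We call $\alpha$ an *individual order* of the constraints if every objective pair has a multiplier sequence of order $\alpha$. We call it a *common order* if these sequences can be chosen so that any two of them differ by a bounded sequence. All constants may depend on the pairs involved.

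A pair is *$\alpha$-linked* if it has a multiplier sequence of order $\alpha$ at bounded distance from some multiplier sequence of order $\alpha$ of the pair $(0,0)$. The second sequence may depend on the pair.

We identify $\xi=(v,\beta)\in\operatorname{epi}\sigma_A$ with the *linear pair* $(-\langle v,\cdot\rangle,-\beta)$, whose residual is $\operatorname{dist}(\xi,P(\mu))$. For any objective pair, $f$ is finite, so (1) gives $(0,-c)\in\operatorname{epi}f^*+\xi$ for some $\xi\in\operatorname{epi}\sigma_A$. Therefore
$$e_{f,c}(\mu)\le\operatorname{dist}(\xi,P(\mu))\qquad\text{for all }\mu,\tag{7}$$
and it suffices to construct sequences for linear pairs.

Part (i) of the next lemma is a form of the familiar duality between error bounds and sizes of multipliers. Part (ii) is its two-point counterpart.

**Lemma 4** *Let $C$ be bounded, and put $\gamma:=1/(1+\alpha)$.*

(i) *$\alpha$ is an individual order if and only if for each $v\in\mathbb R^n$ there is $\kappa>0$ with $\langle v,x\rangle-\sigma_A(v)\le\kappa\|z\|^\gamma$ on $\Gamma$.*

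(ii) *All linear pairs are $\alpha$-linked if and only if for each $v\in\mathbb R^n$ there is $\kappa>0$ with*
$$\langle v,x\rangle-\sigma_A(v)\le\kappa\big(\|z\|+\|z+z'\|^\gamma\big)\qquad\forall(x,z),(x',z')\in\Gamma.\tag{8}$$

*Proof* We prove (ii). The same argument with $z'=0$ and without the term $\kappa\|z\|$ proves (i). It suffices to consider pairs $\xi=(v,\sigma_A(v))$. Write $h(x):=\langle v,x\rangle-\sigma_A(v)$.

Suppose that $\xi$ is $\alpha$-linked, with sequences $\{\mu_l\}$ and $\{\mu_l'\}$. Since $C$ is bounded,
$$h(x)\le\langle\mu_l,z\rangle+O(1/l),\qquad0\le\langle\mu_l',z'\rangle+O(1/l)$$
uniformly on $\Gamma$. Adding these inequalities gives, for some $\kappa$ and all large $l$,
$$h(x)\le\kappa\big(\|z\|+l^\alpha r+1/l\big),\qquad r:=\|z+z'\|.$$
For $r=0$ let $l\to\infty$, and for small $r>0$ take $l=\lceil r^{-\gamma}\rceil$. For the remaining $r$, use the boundedness of $h$ on $C$. This proves (8).

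Conversely, $r^\gamma\le l^\alpha r+1/l$ for all $r\ge0$. So (8) implies that, on $\Gamma\times\Gamma$,
$$h(x)-\kappa/l\le\max\{\langle a,z\rangle+\langle\mu',z+z'\rangle:\|a\|\le\kappa,\ \|\mu'\|\le\kappa l^\alpha\}.$$
The maximum is over a compact convex set. By the minimax theorem [12, Corollary 37.3.2], one choice $(a_l,\mu_l')$ works at all points. That is,
$$\sup_\Gamma\big(h(x)-\langle\mu_l'+a_l,z\rangle\big)+\sup_\Gamma\big(-\langle\mu_l',z'\rangle\big)\le\kappa/l.$$
Both suprema are nonnegative because $A\times\{0\}\subseteq\Gamma$, so each is at most $\kappa/l$. The sequences $\{\mu'_l+a_l\}$ and $\{\mu'_l\}$ show that $\xi$ is $\alpha$-linked. □

We say that the constraints are *semialgebraic* if $C$, $S$ and $\operatorname{gph}G$ are semialgebraic sets. No such assumption is made on the objectives. For $\xi\in\mathbb R^{n+1}$, $b\ge0$ and $t>0$, consider the closed convex set
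$$T(\xi,b,t):=\{(\mu,\eta,\mu',\eta')\in P\times P:\ \|\eta-\xi\|\le1/t,\ \|\eta'\|\le1/t,\ b\|\mu-\mu'\|\le1\}.$$

**Lemma 5** *For semialgebraic constraints there is a positive integer $q$, independent of $\xi$ and $b$, with the following property. If $T(\xi,b,t)\ne\emptyset$ for all $t>0$, then its point of least norm has an expansion*
$$\tau(t)=\sum_{j=0}^{q^2}c_jt^{j/q}+o(1)\qquad(t\to\infty).$$

*Proof* Let $y$ be a coordinate of the least-norm point. By the Tarski–Seidenberg theorem [1], its graph in the variables $(\xi,b,t,y)$ is described by sign conditions on finitely many polynomials. Let $r\ge1$ bound the sum of their degrees, for every choice of the coordinate.

Fix $(\xi,b)$, and let $Q(t,y)$ be the product of those specialized polynomials that are not identically zero. The graph of $t\mapsto y(t)$ has empty interior, whereas all the signs are locally constant where $Q\ne0$. Hence $Q(t,y(t))=0$, where $Q\neq0$ has degree at most $r$.

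Cauchy's bound for roots gives $y(t)=O(t^r)$. Being semialgebraic, $y$ is continuous for large $t$. By Puiseux's theorem it is then a convergent Laurent series in $t^{-1/r'}$ for some $r'\le r$. So $q:=r!$ works. □

Fix this $q$ and an exponent $\alpha$, and put $N:=\lfloor q\alpha\rfloor$. Let $H(\xi)$ be the set of $a=(a_1,\dots,a_N)\in(\mathbb R^m)^N$ for which there is a map $t\mapsto(\mu(t),\eta(t))\in P$, $t>0$, such that, as $t\to\infty$,
$$\eta(t)=\xi+O(1/t)\qquad\text{and}\qquad\mu(t)-\sum_{j=1}^Na_jt^{j/q}\ \text{ converges}.$$
For $s>0$, put $\Delta_sa:=(s^{j/q}a_j)_{j=1}^N$. Adding such maps, or replacing $t$ by $st$, gives
$$H(\xi)+H(\xi')\subseteq H(\xi+\xi'),\qquad\Delta_sH(\xi)=H(\xi).\tag{9}$$
Moreover, $H(0)$ is a convex cone containing $0$, and $\Delta_sa\to0$ as $s\downarrow0$.

**Lemma 6** *Let the constraints be semialgebraic, and let $\xi\in\operatorname{epi}\sigma_A$.*

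(i) *If $\xi$ has a multiplier sequence of order $\alpha$, then $H(\xi)\ne\emptyset$. If $\xi$ is $\alpha$-linked, then $H(\xi)\cap H(0)\neq\emptyset$.*

(ii) *If $H(\xi)$ meets $\operatorname{span}H(0)$, then $\operatorname{ri}H(0)\subseteq H(\xi)$.*

*Proof* (i) In the first case take $b=0$ and $\mu'_l=0$. In the second, take $b>0$ with $b\|\mu_l-\mu_l'\|\le1$ for all $l$.

Choosing $l=\lceil\kappa t\rceil$ with $\kappa$ large shows that $T(\xi,b,t)$ contains a point of norm $O(t^\alpha)$ for large $t$. These sets decrease with $t$, so all of them are nonempty. Since $\tau(t)=O(t^\alpha)$, the expansion in Lemma 5 has no terms with $j>N$.

The two halves of $\tau$ therefore give elements of $H(\xi)$ and $H(0)$. If $b>0$, then $\mu(t)-\mu'(t)$ is bounded, so these two elements coincide.

(ii) Let $a\in H(\xi)\cap\operatorname{span}H(0)$ and $a^*\in\operatorname{ri}H(0)$. By (9), $\Delta_sa$ also lies in $H(\xi)\cap\operatorname{span}H(0)$. Hence $a^*-\Delta_sa\in H(0)$ for small $s>0$, and
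$$a^*=\Delta_sa+(a^*-\Delta_sa)\in H(\xi).\qquad\square$$

We can now characterize the common orders. Compatibility of each linear objective with the zero objective turns out to imply compatibility of all objectives with each other, with no loss in the exponent.

**Theorem 2** *Let $D=\mathbb R^n$, let the constraints be semialgebraic, and let $q$ be as in Lemma 5. For $\alpha\ge0$ the following are equivalent:*

(i) *$\alpha$ is a common order;*

(ii) *every linear pair is $\alpha$-linked;*

(iii) *there are $a_1,\dots,a_N\in\mathbb R^m$, with $N=\lfloor q\alpha\rfloor$, such that every objective pair has a multiplier sequence of order $\alpha$ of the form*
$$\mu_l=\sum_{j=1}^Na_jl^{j/q}+\mu+o(1),\qquad\mu\in\mathbb R^m.$$

*If $C$ is bounded, these statements are also equivalent to:*

(iv) *for every $v\in\mathbb R^n$, the two-point error bound (8) holds with $\gamma=1/(1+\alpha)$ and some $\kappa$.*

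*Whether or not $C$ is bounded, a least common order exists and is rational.*

*Proof* The implications (iii)⇒(i)⇒(ii) are immediate.

Assume (ii) and fix $a\in\operatorname{ri}H(0)$. By Lemma 6, $a\in H(\xi)$ for every $\xi\in\operatorname{epi}\sigma_A$. Evaluating the corresponding maps at $t=l$ and using (7) gives (iii). The equivalence with (iv) is Lemma 4(ii).

By Theorem 1, each linear pair $\xi$ and the pair $(0,0)$ have multiplier sequences that differ by a constant. Thus there is $b>0$ with $T(\xi,b,t)\neq\emptyset$ for all $t$. Lemma 5 gives $\tau(l)=O(l^q)$, so (ii) holds with $\alpha=q$. Finally, (iii) shows that whenever $\alpha$ is a common order, so is $\lfloor q\alpha\rfloor/q$. The least common order therefore exists and is a multiple of $1/q$. □

To compare common and individual orders, put
$$M:=\bigcup_{\mu\in S^+}\operatorname{epi}(\varphi_{\mu\circ G})^*+\operatorname{epi}\delta_C^*,\qquad\Lambda:=\{(v,\beta):\langle v,x\rangle=\beta\ \ \forall x\in A\}.$$
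Condition (CCCQ) of [14] says that $M$ is closed. We introduce the *relative closed cone qualification*
$$M+\Lambda\ \text{ is closed}.\tag{RCQ}$$
By [14, Lemma 4], $\operatorname{cl}M=\operatorname{epi}\sigma_A$, and this cone contains $M+\Lambda$. So (RCQ) means that $M+\Lambda=\operatorname{epi}\sigma_A$. It follows from (CCCQ), and it holds automatically when $A$ is a single point.

**Theorem 3** *Let $D=\mathbb R^n$. If the constraints are semialgebraic and satisfy* (RCQ)*, then every individual order is a common order.*

*Proof* Let $\alpha$ be an individual order, and let $\xi\in\operatorname{epi}\sigma_A$. Write $\xi=\xi_0+\xi_1$ with $\xi_0\in M$ and $\xi_1\in\Lambda$. Since $\xi_0\in P(\mu)$ for some $\mu$, a constant map gives $0\in H(\xi_0)$.

Both $\xi_1$ and $-\xi_1$ are linear pairs. By Lemma 6(i) there are $a\in H(\xi_1)$ and $a'\in H(-\xi_1)$. By (9),
$$a\in H(\xi)\qquad\text{and}\qquad a+\Delta_sa'\in H(0)\quad\text{for all }s>0.$$
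Letting $s\downarrow0$ gives $a\in\operatorname{cl}H(0)\subseteq\operatorname{span}H(0)$.

Lemma 6(ii) now shows that $\operatorname{ri}H(0)\subseteq H(\xi)$ for every linear pair $\xi$. Together with (7), this is statement (iii) of Theorem 2. □

**Corollary 2** *Let $D=\mathbb R^n$, let $C$ be a polyhedron, and let $G(x)=\{g(x)\}$. Suppose that either*

(a) *$S=\mathbb R^m_+$ and the components of $g$ are convex polynomials, or*

(b) *$S$ is the cone of positive semidefinite matrices and $g$ is affine.*

*Then* (RCQ) *holds, and every individual order is a common order. In particular, if $C$ is bounded and $\operatorname{dist}(x,A)\le\kappa\operatorname{dist}(g(x),-S)^\gamma$ on $C$ for some $\gamma\in(0,1]$, then $1/\gamma-1$ is a common order.*

*Proof* In case (a), regard $g(x)$ as a diagonal matrix. Fix $x_0\in\operatorname{ri}A$ and put $E:=\operatorname{aff}A$.

For $u\in\ker g(x_0)$, the convex function $u^\top g(\cdot)u$ is nonpositive on $A$ and vanishes at $x_0$, so it vanishes on $A$. Semidefiniteness gives $g(x)u=0$ on $A$, and hence on $E$ because $g$ is polynomial. On $E$, the constraint is therefore equivalent to its compression to $(\ker g(x_0))^\perp$, for which $x_0$ is a Slater point.

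Thus for each $(v,\beta)\in\operatorname{epi}\sigma_A$ there is $\mu\in S^+$ with $\langle v,x\rangle-\langle\mu,g(x)\rangle\le\beta$ on $C\cap E$. By (1) and polyhedrality,
$$(v,\beta)\in\operatorname{epi}(\varphi_{\mu\circ G})^*+\operatorname{epi}\delta^*_{C\cap E}=\operatorname{epi}(\varphi_{\mu\circ G})^*+\operatorname{epi}\delta_C^*+\Lambda.$$
So (RCQ) holds and Theorem 3 applies.

For the last assertion, note that $\langle v,x\rangle-\sigma_A(v)\le\|v\|\operatorname{dist}(x,A)$ and $\operatorname{dist}(g(x),-S)\le\|z\|$ on $\Gamma$. Lemma 4(i) then shows that $1/\gamma-1$ is an individual order. □

In case (b), error bounds of the required kind are provided by Sturm [15].

We close with two examples showing that both hypotheses of Theorem 3 are needed. In each, $C=[-1,1]$ and $\operatorname{gph}G=\operatorname{conv}\Sigma$ for a compact set $\Sigma\subset\mathbb R\times\mathbb R^2$, so the standing assumptions hold. For $\mu\in S^+$, membership in $P(\mu)$ can be checked on $\Sigma$.

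**Example 2** *(Semialgebraic constraints without (RCQ).)* Fix an integer $k\ge2$, and let $S:=\mathbb R^2_+$ and
$$\Sigma:=\{(s^k,0,s^{k+1}):0\le s\le1\}\cup\{(-1,s^k,-s):0\le s\le1\}.$$
Then $A=[-1,0]$, and the cone $\operatorname{epi}\sigma_A$ is generated by $(-1,1)$ and $(1,0)$. Clearly $(-1,1)\in P(0)$.

Take $\mu_l:=(l,l^{1/k})$ and put $r:=l^{1/k}s$. On the two arcs, $x-\langle\mu_l,z\rangle$ equals
$$r^k(1-r)/l\le1/l\qquad\text{and}\qquad-1-r^k+r\le0,$$
respectively. Hence $(1,1/l)\in P(\mu_l)$. Since $P$ is a convex cone, $1$ is an individual order.

Let $\alpha$ be a common order. Apply (8) with $v=1$ to the points $(s^k,0,s^{k+1})$ and $(-1,s^{k(k+1)},-s^{k+1})$. This gives
$$s^k\le\kappa\big(s^{k+1}+s^{k(k+1)/(1+\alpha)}\big).$$
Letting $s\downarrow0$ yields $\alpha\ge k$. Thus, with one variable and two constraints, the least common order can be arbitrarily large while $1$ is an individual order. □

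**Example 3** *((RCQ) without semialgebraicity.)* Let $\omega:\mathbb N\to[1,\infty)$ be arbitrary. Choose reciprocals of integers $s_1=1,s_2,\dots$ with $s_j/s_{j+1}\ge2j\,\omega(j/s_j)$. Let $S:=\{0\}$ and
$$\Sigma:=\{0\}\cup\{(s_j,s_{j+1},s_j/j),\ (-s_j,s_{j+1},-s_j/j):j\ge1\}.$$
Then $A=\{0\}$, so (RCQ) holds.

For $1/s_j\le l<1/s_{j+1}$, put $\mu_l:=(1/s_j,j)$. Then $\|\mu_l\|\le2l$. At the two points of $\Sigma$ with index $i$,
$$x-\langle\mu_l,z\rangle\le s_i|1-j/i|-s_{i+1}/s_j.$$
For $i\ge j$, the right-hand side is at most $s_{j+1}<1/l$. For $i<j$, it is at most $(j-i)-2^{j-i-1}\le0$. Hence $(1,1/l)\in P(\mu_l)$. The pair $\xi=(-1,0)$ is treated symmetrically, so $1$ is an individual order.

Now let $\{\mu_l\}$ and $\{\mu'_l\}$ be any sequences with residuals $O(1/l)$ for the linear pairs $\xi=(1,0)$ and $\xi=0$, and suppose that $\|\mu_l-\mu'_l\|\le B$. Test the first at $(s_j,s_{j+1},s_j/j)$ and the second at $(-s_j,s_{j+1},-s_j/j)$. Adding the two inequalities gives, for some $\kappa$ and all large $l$,
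$$s_j(1-B/j)-(\mu_{l,1}+\mu'_{l,1})s_{j+1}\le\kappa/l.$$
For $l=j/s_j$ and large $j$, it follows that
$$\mu_{l,1}+\mu'_{l,1}\ge\frac{s_j}{2s_{j+1}}\ge j\,\omega(l).$$
Thus $\|\mu_l\|$ is not $O(\omega(l))$. For $\omega(l)=e^l$, there is no common order at all. □

## 5 Conclusions

For finite-dimensional convex vector problems with set-valued maps, the divergent part of the sequential multipliers can be determined from the constraints and the domain of the objective. Only one finite vector then remains to be chosen for the constraint multiplier, and no additional directions of divergence are needed.

For objectives with full domain and semialgebraic constraints, the best growth exponent of a common part is attained by a polynomial in a fractional power of the index. Over bounded sets, it is characterized by a two-point error bound. Under (RCQ) it equals the best exponent available when objectives are treated separately. The examples show that this equality can fail by an arbitrary amount if either (RCQ) or semialgebraicity is removed.
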